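Claude

*Autonomous unpublished manuscript*

Research Article

# Local Linear M-Estimation with Undersmoothed Selection Probabilities: Sharp Bandwidth Thresholds and Cauchy Limits

This paper asks how small the bandwidth $g_n$ of a local linear estimate of the selection probability may be when its reciprocal weights a local linear M-estimator with bandwidth $h_n$. The setting is a real covariate, errors independent of the design and the missingness, an Epanechnikov first stage, and $h_n\asymp n^{-\beta}$ with $1/5\le\beta<1$. At an interior point where the selection probability lies strictly between 0 and 1, and under smoothness conditions, a necessary and sufficient condition for the usual normal limit is obtained. That limit fails between $ng_n\asymp(nh_n)^{-1/18}$ and $ng_n\sim c^*\log(nh_n)$, with $c^*$ explicit, and holds on both sides of this range. Inside the range the limit is Cauchy if $ng_n$ tends to zero or infinity. If $ng_n\asymp1$, the estimating equations have no consistent solution, even for a bounded score.

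## 1. Introduction

Local linear M-estimators combine the design adaptivity of local polynomial fitting with resistance to outlying responses; see [1, 2]. When responses are missing at random, each respondent is often weighted by the reciprocal of an estimated selection probability; see [3, 4]. Luo, Zhang, and Xu [5] compared the complete-case, weighted, and estimated weighted local linear M-estimators and found a common normal limit. Their third estimator obtains the selection probability from a second local linear smoother, with the same bandwidth as the regression.

Nothing forces the two bandwidths to agree, and first stages are often undersmoothed on purpose. It is therefore natural to ask which first-stage bandwidths $g_n$ preserve the common limit. The two extremes are harmless. If $ng_n/\log n\to\infty$, the first stage is uniformly consistent (see [6]). If $g_n$ is so small that every point is alone in its window, all weights equal one and the complete-case estimator is recovered. One might expect only a modest loss of efficiency in between.

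The present paper answers the question for every sequence $g_n\to0$, under the conditions of Section 3, and shows that the loss is much greater. A local linear fit to zeros and ones can vanish at a point whose own response is one. The weights therefore have Cauchy tails, although the true selection probability is bounded away from zero. For sparse windows the size of these tails is decided by a counting fact: a negative fit at a respondent requires ten points. For crowded windows it is decided by a large deviation problem. These two facts give the two thresholds.

The closest earlier work is of three kinds.

* Seifert and Gasser [7] showed that local polynomial smoothers can have infinite variance under sparse designs, and Cheng et al. [8] studied shrinkage as a remedy. There the denominator of the smoother is nearly zero. Here the numerator vanishes, which can happen when the design matrix is well conditioned.
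* Small-bandwidth asymptotics for kernel first stages [9] and the theory of matching with few neighbours [10, 11] give normal limits with a modified bias or variance.
* Khan and Tamer [12] and Ma and Wang [13] obtained slow rates and stable limits for inverse weighting when the true probability approaches zero, and Dorn [14] studied thresholding in that setting. In the present problem the true weights are bounded, and the heavy tails are created by estimation alone.

It is classical that the reciprocal of a variable with positive continuous density at zero is attracted to the Cauchy law [15]. The work here consists in finding that density in both regimes and controlling the dependence between neighbouring weights. To our knowledge, the resulting thresholds and limit laws are new.

Section 2 defines the estimator and a local model for its weights. Section 3 states the results, Section 4 gives examples, and Section 5 contains the proofs.

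## 2. Model and Estimators

*2.1. The Model.* Let $(X_i,\delta_i,\varepsilon_i)$, $i=1,\dots,n$, be i.i.d., with $\varepsilon_i$ independent of $(X_i,\delta_i)$, and let
$$Y_i=m(X_i)+\varepsilon_i,\qquad P(\delta_i=1\mid X_i)=p(X_i).\tag{1}$$
The real covariate $X_i$ has density $f$ and is always observed. The response is observed when $\delta_i=1$ (a *respondent*) and is missing when $\delta_i=0$ (a *nonrespondent*). The point $x$ is fixed. Written without an argument, $f$ and $p$ mean $f(x)$ and $p(x)$, and $q=1-p$.

*2.2. The Estimated Weighted M-Estimator.* Let $L(u)=(1-u^2)_+$ be the Epanechnikov kernel, up to a constant. Define $\widehat p(X_i)$ as the intercept $a$ that, together with $b$, minimizes
$$\sum_{j=1}^n[\delta_j-a-b(X_j-X_i)]^2L\Big(\frac{X_j-X_i}{g_n}\Big).\tag{2}$$
The term $j=i$ is included, as in [5], so the intercept is always unique. Put $W_i=1/\widehat p(X_i)$ and $U_i=(X_i-x)/h_n$. The estimating equations are
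$$\sum_{i:\,\delta_i=1}W_i\,K(U_i)\binom{1}{U_i}\psi\big(Y_i-a-b(X_i-x)\big)=0.\tag{3}$$
For $g_n=h_n$ and $K=\frac34L$ they are equations (13) of [5].

A solution of (3) is said to lie *within $r$* if
$$\theta=\big(a-m(x),\ h_n(b-m'(x))\big)^T$$
has norm at most $r$. The estimator is called *consistent* if, for every $r>0$, a solution within $r$ exists with probability tending to one.

*2.3. The Local Model for a Weight.* Put
$$N=nh_n,\qquad\lambda_n=ng_nf(x),\tag{4}$$
so that a window of (2) near $x$ holds about $2\lambda_n$ other points. Under the law $P_\lambda$, one respondent sits at the origin. The other respondents and the nonrespondents form independent Poisson processes on the line with intensities $\lambda p$ and $\lambda q$. Let $W$ be the reciprocal of the fit (2) at the origin, computed with bandwidth 1.

Finally, with the polynomial $\phi_\tau(u)=(1-u^2)u(u-\tau)$, define
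$$Z(\tau)=\inf_{\zeta_1\ge0,\ \zeta_2\in\mathbb R}\int_{-1}^1e^{-\zeta_1\phi_\tau(u)}\big\{q+p\,e^{\zeta_2L(u)(u-\tau)}\big\}\,du,\qquad I=2-\sup_{0<\tau<1}Z(\tau).\tag{5}$$

## 3. Main Results

The following conditions are imposed.

(1) The function $m$ is twice continuously differentiable near $x$.

(2) $h_n=c_0n^{-\beta}$ with $c_0>0$ and $1/5\le\beta<1$, and $g_n\to0$.

(3) The functions $f(\cdot)$ and $p(\cdot)$ are Lipschitz in a neighbourhood of $x$, with $f(x)>0$ and $0<p(x)<1$.

(4) $K$ is a symmetric Lipschitz probability density on $\mathbb R$ that vanishes outside $[-1,1]$.

(5) $E\psi(\varepsilon)=0$ and $0<E\psi^2(\varepsilon)<\infty$.

(6) $\psi$ is an indefinite integral of a function $\psi'$ of bounded variation on $\mathbb R$. The function $t\mapsto E\psi'(\varepsilon+t)$ is Lipschitz, and $\mu=E\psi'(\varepsilon)>0$.

The smoothness required in (6) holds for least squares, and for the Huber, Hampel, and biweight scores when $\varepsilon$ has a bounded density. Put $s_2=\int u^2K(u)\,du$ and
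$$C_n=\tfrac12m''(x)s_2h_n^2,\qquad\sigma^2=\frac{E\psi^2(\varepsilon)}{\mu^2fp}\int K^2(u)\,du.$$
These are the bias and variance found in [5]. The first theorem describes the tails of a weight.

**Theorem 1.** *Let $0<p<1$. For every $\lambda>0$ the limits*
$$\gamma(\lambda)=\lim_{t\to\infty}tP_\lambda(W>t)=\lim_{t\to\infty}tP_\lambda(W<-t)$$
*exist and agree. The function $\gamma$ is positive and continuous. Moreover, $0<I<2$ and, for a constant $c_p>0$,*
$$\gamma(\lambda)\sim c_p\lambda^9\quad(\lambda\to0),\qquad\gamma(\lambda)=e^{-(I+o(1))\lambda}\quad(\lambda\to\infty).\tag{6}$$

**Theorem 2.** *Under conditions (1)–(6), the estimator is consistent if and only if $\lambda_n$ has no limit point in $(0,\infty)$. If $\lambda_n$ converges to a point of $(0,\infty)$, then*
$$\lim_{r\to0}\limsup_{n\to\infty}P\{(3)\text{ has a solution within }r\}=0.\tag{7}$$

**Theorem 3.** *Assume conditions (1)–(6). Suppose that $\lambda_n\to0$ or $\lambda_n\to\infty$, and put $w=1$ or $w=1/p$, respectively. There is $r_0>0$, not depending on the bandwidths, such that with probability tending to one (3) has exactly one solution within $r_0$. This solution is consistent; denote its intercept by $\widehat m_M^*(x)$. Let $\mathcal N$ and $\mathcal C$ be independent standard normal and standard Cauchy variables, and let $\sigma_*=\pi E|\psi(\varepsilon)|/(w\mu)$.*

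*(i) If $\sqrt N\gamma(\lambda_n)\to\kappa\in[0,\infty)$, then*
$$\sqrt N\big(\widehat m_M^*(x)-m(x)-C_n\big)\xrightarrow{\mathscr L}\sigma\mathcal N+\kappa\sigma_*\mathcal C.\tag{8}$$

*(ii) If $\sqrt N\gamma(\lambda_n)\to\infty$, then*
$$\frac{\widehat m_M^*(x)-m(x)}{\gamma(\lambda_n)}\xrightarrow{\mathscr L}\sigma_*\mathcal C.\tag{9}$$

Call $g_n$ *valid* if the estimator is consistent and the left side of (8) converges in law to $\sigma\mathcal N$.

**Corollary 4.** *Under conditions (1)–(6), $g_n$ is valid if and only if $N\gamma(\lambda_n)^2\to0$. In particular:*

*(i) if $\lambda_n$ is bounded, $g_n$ is valid if and only if $nh_n(ng_n)^{18}\to0$;*

*(ii) if $\lambda_n$ is bounded away from zero, $g_n$ is valid when $\liminf\lambda_n/\log N>1/(2I)$ and is not valid when $\liminf\lambda_n/\log N<1/(2I)$.*

Thus the constant in the abstract is $c^*=1/(2If(x))$.

## 4. Examples

The smallest negative fit at a respondent is easy to display. Place respondents at $0,3s,3s$ and seven nonrespondents at $s$. As $s\to0$ the kernel weights become equal, and the fit at the origin tends to the ordinary least squares intercept
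$$\frac3{10}-\frac{13}{10}\cdot\frac{21}{81}=-\frac1{27}.\tag{10}$$
Lemma 5 shows that no configuration with fewer points has a negative fit. The nine neighbours explain the power $\lambda^9$ in (6).

Next take the simulation model of [5], in which $X$ is uniform on $(0,1)$, $p\equiv0.8$, $m(x)=x^3$, the errors are normal, and $\psi(t)=t$. Let $0<x<1$ and $h_n=c_0n^{-1/5}$. Theorems 1–3 give the following table, in which $g_n$ decreases from top to bottom.

| Bandwidth $g_n$ | Order of the error | Limit law |
|---|---|---|
| $n^{-\alpha}$, $0<\alpha<1$ | $n^{-2/5}$ | normal |
| $b\,n^{-1}\log n$, $b>2/(5I)$ | $n^{-2/5}$ | normal |
| $b\,n^{-1}\log n$, $0<b<2/(5I)$ | $n^{-bI+o(1)}$ | Cauchy |
| $b\,n^{-1}$, $b>0$ | not consistent | — |
| $n^{-\alpha}$, $1<\alpha<47/45$ | $n^{-9(\alpha-1)}$ | Cauchy |
| $n^{-47/45}$ | $n^{-2/5}$ | normal plus Cauchy |
| $n^{-\alpha}$, $\alpha>47/45$ | $n^{-2/5}$ | normal |

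The same table holds for Huber's score, because the heavy tails lie in the weights and not in the residuals. Remark 11 gives two changes to the first stage that do remove the Cauchy term.

## 5. The Proofs of Theorems

The letters $c,C$ denote positive constants that do not depend on $n$, $\lambda$, or $t$. We write $E[F;A]$ for $E[F1_A]$, and use the Mecke formula and the exponential formula for Poisson processes [16].

In the local model, let $u_1,\dots,u_k$ be the respondents in $(-1,1)$ other than the origin, and let $v_1,\dots,v_\ell$ be the nonrespondents there, in random order. Put $\nu=k+\ell$, and let $\bar\nu$ be the corresponding count in $(-3,3)$. Define
$$T_j=\sum_iL(u_i)u_i^j,\quad M_j=\sum_iL(v_i)v_i^j,\quad S_0=1+T_0+M_0,\quad S_j=T_j+M_j\ \ (j=1,2),$$
$$\tau=\frac{T_1}{1+T_0}\in(-1,1),\qquad V=T_2-\tau T_1\ge0,\qquad Q=\frac{S_0S_2-S_1^2}{1+T_0}.$$
If $\nu=0$, then $W=1$. Otherwise the normal equations give
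$$W=\frac QG,\qquad G=S_2-\tau S_1=V+\sum_{j=1}^\ell\phi_\tau(v_j).\tag{11}$$
So, given the respondents and $\ell$, the denominator $G$ is a constant plus a sum of i.i.d. terms.

The determinant $S_0S_2-S_1^2$ is the sum of $L(y)L(y')(y-y')^2$ over all pairs of points, including the origin. The pairs of respondents contribute $(1+T_0)V$. Hence
$$V\le Q\le(1+\nu)^2.\tag{12}$$
Call the origin *critical* if $\nu\ge9$, $\ell\ge5$, and $|G|\le1$.

**Lemma 5.** *If $\ell\le4$ or $\nu\le8$, then $G\ge0$. If $(k,\ell)=(2,7)$, then $G<0<V$ on a nonempty open set of configurations. For $t\ge1$,*
$$E_\lambda[1+\bar\nu;\ \text{the origin is not critical},\ |W|>t]\le C(1+\lambda)^7t^{-3}.\tag{13}$$

*Proof.* Suppose first that $k(\ell-4)<4$, and put $r=\{k\ell/(4k+4)\}^{1/2}$. Then $1-r\ge1/(8k+8)$ and $T_0M_0\le4r^2(1+T_0)$. Since $T_1^2\le T_0T_2$ and $M_1^2\le M_0M_2$,
$$(1+T_0)G\ge T_2+(1+T_0)M_2-\sqrt{T_0M_0T_2M_2}\ge(1-r)\{T_2+(1+T_0)M_2\}\ge(1-r)S_2.$$
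As $(1+T_0)Q\le(1+\nu)S_2$, we get $0<W\le8(1+\nu)^2$. This covers $\ell\le4$, and it covers $\nu\le8$ except for $(k,\ell)=(2,6)$.

In that exceptional case $V\ge\tau^2(1+T_0)/T_0\ge3\tau^2/2\ge M_0\tau^2/4$. Completing the square in (11) gives
$$G\ge\sum_{j=1}^6L(v_j)(v_j-\tau/2)^2\ge0.$$
By (12), $|W|>t$ forces each of the six terms to be below $81/t$. Given the respondents, these are independent events of probability $O(t^{-1/2})$ each.

In every other noncritical case $|W|\le8(1+\nu)^2$, by the first paragraph or by (12). Markov's inequality now gives (13). The assertion about $(2,7)$ follows from (10) and continuity. □

Let $\mathcal A_b$ be the event that
$$S_2-\tau'S_1\le b\quad\text{and}\quad|T_1-\tau'T_0|\le b\qquad\text{for some }\tau'\in[-1,1].$$
If the origin is critical, then $\mathcal A_1$ holds with $\tau'=\tau$. Deleting a point increases the required $b$ by at most 2, and moving a point increases it by at most 4. Put
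$$\omega=\omega(\lambda)=E_\lambda[(1+\bar\nu)^{20};\ \nu\ge9,\ \mathcal A_{50}]+\lambda E_\lambda[(1+\bar\nu)^{20};\ \nu\ge8,\ \mathcal A_{50}],$$
$$\Xi(t)=\omega\,t^{-37/36}+(1+\lambda)^7t^{-3}.$$

**Lemma 6.** *We have $0<I<2$. The function $\omega$ is bounded, $\omega(\lambda)=O(\lambda^9)$ as $\lambda\to0$, and $\limsup_{\lambda\to\infty}\lambda^{-1}\log\omega(\lambda)\le-I$.*

*Proof.* Put
$$Z_0(\tau)=\inf_{\zeta\ge0}\int_{-1}^1e^{-\zeta\phi_\tau(u)}du=\inf_{\zeta\ge0}\int_{-1}^1e^{-\zeta L(u)u^2}\cosh(\zeta\tau L(u)u)\,du.$$
Then $qZ_0\le Z\le Z_0$, and $Z_0$ is nondecreasing on $[0,1]$. For $\tau\in(0,1]$ we have $\phi_\tau<0$ on $(0,\tau)$, so the infimum may be restricted to a bounded set, locally uniformly in $\tau$. Thus $Z_0$ is positive and continuous on $(0,1]$. Also $Z_0(1)<2$, because $\int_{-1}^1\phi_1>0$. Therefore $0<I<2$.

The function $Z$ is even and $Z(0)=0$. Letting $\zeta_2\to\infty$ shows that $Z(1)=qZ_0(1)=\lim_{\tau\uparrow1}qZ_0(\tau)$. It follows that $Z\le2-I$ on all of $[-1,1]$.

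Fix $\eta>0$ and $\tau_0\in[-1,1]$. Choose $\zeta_1,\zeta_2$ for which the integral in (5) at $\tau_0$ is at most $2-I+\eta$. If $\mathcal A_{50}$ holds with $|\tau'-\tau_0|<r$, then
$$\exp\{-\zeta_1(S_2-\tau_0S_1)+\zeta_2(T_1-\tau_0T_0)+(\zeta_1+|\zeta_2|)(50+r\nu)\}\ge1.$$
Moreover, $(1+\nu)^{20}\le C_re^{r\nu}$. By the exponential formula, the expectation of $(1+\nu)^{20}$ over this event is at most a constant times
$$\exp\big\{\lambda\big[e^{r(1+\zeta_1+|\zeta_2|)}(2-I+\eta)-2\big]\big\}.$$
For small $r$ this is at most $e^{-(I-2\eta)\lambda}$. Finitely many such intervals cover $[-1,1]$. The points outside $(-1,1)$ are independent of those inside and contribute a polynomial factor in $\lambda$. This proves the last assertion.

The bound $O(\lambda^9)$ comes from the restrictions on $\nu$. Since $\omega$ is also bounded on bounded intervals, it is bounded. □

We use the following form of van der Corput's lemma [17, Proposition 2.1]. If $\Phi$ is a real polynomial of degree at most four whose oscillation on $[-1,3]$ is at least $R$, then
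$$\Big|\int_Je^{i\Phi(v)}dv\Big|\le CR^{-1/4}\quad\text{for every interval }J\subset[-1,3].\tag{14}$$

**Lemma 7.** *There are numbers $\gamma_{k\ell}$, not depending on $\lambda$, with $0\le\gamma_{k\ell}\le C(1+k+\ell)^2$, such that*
$$\gamma(\lambda):=e^{-2\lambda}\sum_{k+\ell\ge9}\frac{(2p\lambda)^k(2q\lambda)^\ell}{k!\,\ell!}\,\gamma_{k\ell}\tag{15}$$
*satisfies $\gamma\le C\omega$ and, for $t\ge1$,*
$$|P_\lambda(\pm W>t)-\gamma(\lambda)/t|\le C\,\Xi(t),\tag{16}$$
$$E_\lambda[1+\nu;\ |W|>t]\le C\omega/t+C(1+\lambda)^7t^{-3}.\tag{17}$$

*Proof.* On $\{\nu\ge9,\ \ell\ge5\}$, condition on everything except $v=(v_1,\dots,v_5)$, and write $P'$ and $E'$ for the conditional law and expectation. The vector $v$ is uniform on $[-1,1]^5$. For a smooth function $F$ on this cube, integrate by parts once in each variable and apply (14) to $\xi\phi_\tau$. This gives
$$|E'[F(v)e^{i\xi G}]|\le C\|F\|_{C^5}(1+|\xi|)^{-5/4}.$$
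By Fourier inversion, the measure $E'[F;\ G\in\cdot\,]$ has a continuous density $\rho_F$, with
$$|\rho_F(y)|\le C\|F\|_{C^5},\qquad|\rho_F(y)-\rho_F(0)|\le C\|F\|_{C^5}|y|^{1/5}.\tag{18}$$
The map $F\mapsto\rho_F(0)$ is linear and positive, so $|\rho_F(0)|\le C\|F\|_\infty$.

The function $Q$ is a nonnegative polynomial in $v$, with $\|Q\|_{C^5}\le B:=C(1+\nu)^2$. Take a smooth $\chi\ge0$ supported in $[-1,1]$ with $\sum_j\chi(\cdot-j)=1$. For $0<\eta\le1$ put $F_j=\chi(Q/\eta-j)$. Only $O(B/\eta)$ of these functions are nonzero, $\|F_j\|_{C^5}\le C(B/\eta)^5$, and $|Q-j\eta|\le\eta$ on the support of $F_j$. Hence (18) yields
$$E'[F_j;\ 0<\pm G<Q/t]=\frac{j\eta+O(\eta)}t\rho_{F_j}(0)+O\big((B/\eta)^5(B/t)^{6/5}\big).$$
Sum over $j$, use $|\sum_jj\eta F_j-Q|\le\eta$, and take $\eta=t^{-1/36}$. We obtain
$$P'(\pm W>t)=\frac{\rho_Q(0)}t+O\big(\eta/t+B^8\eta^{-6}t^{-6/5}\big)=\frac{\rho_Q(0)}t+O(B^8t^{-37/36}).\tag{19}$$

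Let $\mathcal B$ be the event that $\nu\ge9$, $\ell\ge5$, and some value of $v$ makes the origin critical. It does not depend on $v$, and it is contained in $\{\nu\ge9\}\cap\mathcal A_{21}$. Outside $\mathcal B$ the origin is not critical, and $\rho_Q(0)=0$ wherever it is defined.

Put $\gamma_{k\ell}=E[\rho_Q(0)\mid k,\ell]$ for $\ell\ge5$, and $\gamma_{k\ell}=0$ otherwise. Then $\gamma=E_\lambda[\rho_Q(0);\mathcal B]\le C\omega$. Integrating (19) over $\mathcal B$, and using (13) on its complement, proves (16). The same integration with the factor $1+\nu$ proves (17). □

The next lemma shows that very large weights do not occur in clusters. Under $P_{\lambda,s}$ a further respondent is added at $s$, and $W',G',\tau'$ are the quantities computed at that point.

**Lemma 8.** *For $t\ge1$,*
$$\lambda\int_0^2P_{\lambda,s}(|W|>t,\ |W'|>t)\,ds\le C\,\Xi(t).$$

*Proof.* By the Mecke formula and (13), the part on which the origin is not critical is at most $C(1+\lambda)^7t^{-3}$. Reflection about $s/2$ gives the same bound when $s$ is not critical.

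Let $\Pi(s)$ be the probability of the remaining event. On it, $|G|$ and $|G'|$ are at most $y=(2+\bar\nu)^2/t$, where $\bar\nu$ does not count the added point. Leaving five nonrespondents free and using the density bound in (18), we get
$$\lambda\Pi(s)\le C\lambda E_\lambda[y;\ \nu\ge8,\ \mathcal A_{50}]\le C\omega/t.\tag{20}$$

For a second bound, put $s_*=\min(s,2-s)$. Condition on the respondents and on the numbers of nonrespondents in
$$J_1=(-1,s-1),\qquad J_2=(s-1,1),\qquad J_3=(1,1+s).$$
Each of the windows $J_1\cup J_2$ and $J_2\cup J_3$ must contain at least five nonrespondents. Select five in each window by their labels, allowing overlap, and condition on all other points. The selected points are independent and uniform on their intervals. So the modulus of the conditional characteristic function $\varphi(\xi,\xi')$ of $(G,G')$ is a product over these points.

Suppose that $|\xi|\ge|\xi'|$; the other case is symmetric. A point in $J_1$ has phase $\xi\phi_\tau(v)$. A point in $J_2$ has phase
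$$\Phi(v)=\xi\phi_\tau(v)+\xi'\phi_{\tau'}(v-s).$$
If $\xi\xi'\ge0$, the leading coefficient of $\Phi$ has modulus at least $|\xi|$. If $\xi\xi'<0$, we use
$$\Phi(1+s)=\xi\phi_\tau(1+s),\qquad\Phi(-1)=\xi'\phi_{\tau'}(-1-s).$$
Both values of $\phi$ here are at most $-2s^2$, so the two values of $\Phi$ have opposite signs. In either case the oscillation of $\Phi$ on $[-1,3]$ is at least $cs^2|\xi|$.

By (14), each of the five points selected in the first window contributes a factor of at most $Cs_*^{-3/2}|\xi|^{-1/4}$. Therefore $|\varphi|\le Cs_*^{-8}\max(|\xi|,|\xi'|)^{-5/4}$. Esseen's concentration inequality, obtained by majorizing the indicator of a square by a product of Fejér kernels, bounds the conditional probability of $\{|G|\le y,\ |G'|\le y\}$ by
$$Cy^2\iint_{|\xi|,|\xi'|\le1/y}|\varphi|\,d\xi\,d\xi'\le Cs_*^{-8}y^{5/4}.$$

At most ten points were left free. If some placement of them makes the origin critical, then every placement satisfies $\nu\ge8$ and $\mathcal A_{43}$ after the added point is deleted. Hence $\lambda\Pi(s)\le C\omega s_*^{-8}t^{-5/4}$. Use this bound where $s_*\ge t^{-1/36}$, use (20) elsewhere, and integrate over $s$. □

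**Proof of Theorem 1.** The existence of the limits and the continuity of $\gamma$ follow from Lemma 7. Lemmas 6 and 7 also give the exponential upper bound in (6).

For the lower bounds, condition on the respondents and on $\ell\ge1$, and let $v$ now denote all $\ell$ nonrespondents. Since $G(v)+G(-v)\ge0$, we have $P(G\ge0)\ge1/2$. Let $\mathcal E$ be the event that moving $v_1$ alone can make $G$ vanish.

We use the standard device of replacing the coordinates of $v$, one at a time, by those of an independent copy. If $G$ starts negative and ends nonnegative, some step crosses zero. The intermediate value theorem and exchangeability therefore give $\frac12P(G<0)\le\ell P(\mathcal E)$. The functions $\phi_\tau$ are uniformly Lipschitz on $[-1,1]$, so $P(|G|<y)\ge cyP(\mathcal E)$ for $y\le1$. By (12), $|G|<V/t$ implies $|W|>t$. Fatou's lemma now gives
$$\gamma(\lambda)\ge c\,E_\lambda[V/\ell;\ G<0].\tag{21}$$
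By Lemma 5, $\gamma(\lambda)\ge c\lambda^9e^{-2\lambda}$. Together with (15), this proves positivity and the first part of (6).

Now fix $\tau_0\in(0,1)$. On $(-1,1)$, the function $\phi_{\tau_0}$ takes negative values and $L(u)(u-\tau_0)$ takes both signs. So the infimum defining $Z(\tau_0)$ is attained at some $(\zeta_1,\zeta_2)$. Put
$$\tilde q(u)=q\,e^{-\zeta_1\phi_{\tau_0}(u)},\qquad\tilde p(u)=p\,e^{-\zeta_1\phi_{\tau_0}(u)+\zeta_2L(u)(u-\tau_0)}.$$
With all integrals over $(-1,1)$, the first-order conditions are
$$\int L(u)(u-\tau_0)\tilde p=0,\qquad\int\phi_{\tau_0}(\tilde p+\tilde q)\le0,$$
with equality in the second if $\zeta_1>0$. They show that the relative entropy is
$$\mathcal H:=\int\Big\{\tilde p\log\frac{\tilde p}p+\tilde q\log\frac{\tilde q}q-\tilde p-\tilde q+1\Big\}=2-Z(\tau_0).$$

Increase $\tilde q$ slightly on $(0,\tau_0)$. Then $\int\phi_{\tau_0}(\tilde p+\tilde q)<0$, while $\mathcal H\le2-Z(\tau_0)+\eta$ for a prescribed $\eta>0$. Under the intensities $\lambda\tilde p$ and $\lambda\tilde q$, the law of large numbers gives the following limits in probability as $\lambda\to\infty$:

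* $\tau\to\tau_0$, and $G/\lambda$ has a negative limit;
* $V/\ell$ has a positive limit;
* $\lambda^{-1}$ times the log-likelihood ratio with respect to $P_\lambda$ tends to $\mathcal H$.

A change of measure in (21) gives $\gamma(\lambda)\ge e^{-(\mathcal H+o(1))\lambda}$. Let $\eta\to0$ and optimize over $\tau_0$. □

We now return to the sample and drop the index $n$ from $h,g,\lambda$. The symbol $\sum'$ denotes a sum over the respondents with $|U_i|\le1$, and only these respondents are considered below. Put $d=\sqrt N+N\gamma(\lambda)$. In Lemmas 9 and 10 we assume conditions (1)–(6) and
$$\lambda\to\lambda_\infty\in[0,\infty],\qquad N\gamma(\lambda)/d\to\vartheta\in[0,1],$$
which can always be arranged along a subsequence. Let $w=1/p$ if $\lambda_\infty=\infty$, and $w=1$ otherwise.

**Lemma 9.** *(a) We have $\max|W_i|=O_p(d)$. For every $\eta>0$, the points $(U_i,W_i/d)$ with $|W_i|>\eta d$ converge in law to a Poisson process on $[-1,1]\times\{|y|>\eta\}$ with intensity $\vartheta fp\,y^{-2}\,du\,dy$.*

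*(b) We have*
$$\lim_{\eta\to0}\limsup_{n\to\infty}P\Big\{\sum\nolimits'(W_i-w)^21(|W_i|\le\eta d)>\eta^{1/2}d^2\Big\}=0.$$

*(c) The quantity*
$$\Delta_n=\int_{-1}^1\Big|N^{-1}\sum\nolimits'W_i1(U_i\le u)-wfp\,(u+1)\Big|\,du$$
*is $O_p(1)$, and it is $o_p(1)$ if $\lambda_\infty\in\{0,\infty\}$.*

*Proof.* Only points within $h+g$ of $x$ matter. Their number is binomial with success probability $O(h+g)$, so it is within $O(h+g)$ of a Poisson variable in total variation [18]. We may therefore take the respondents and nonrespondents to be independent Poisson processes with intensities $nf(\cdot)p(\cdot)$ and $nf(\cdot)(1-p(\cdot))$.

Suppose that $\lambda\to\infty$. At a respondent anywhere in $[x-h,x+h]$, the quantities $T_j$ and $M_j$ are Poisson sums with bounded terms. Their means, divided by $\lambda$, converge uniformly to $p\int Lu^j$ and $q\int Lu^j$. Chernoff's bound gives, for each $\eta>0$ and large $n$,
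$$P(|W_i-w|>\eta)\le Ce^{-c_\eta\lambda}.\tag{22}$$
The same bound holds for $W$ under $P_\lambda$. If $\lambda/\log N\to\infty$, then $\max|W_i-w|=o_p(1)$ and $\vartheta=0$, and the lemma follows. Passing to subsequences, we may assume from now on that $\lambda=O(\log N)$.

In this case $g=o(h)$. Rescale the configuration within $3g$ of a respondent. Its likelihood ratio with respect to $P_\lambda$ is $\exp\{O(h)(\lambda+\bar\nu)\}$. Under both laws, $P(\bar\nu>\log^2N)$ is smaller than any power of $1/N$. So every function $F$ of this configuration with $|F|\le N^3(1+\bar\nu)$ has expectation
$$E_\lambda F+O(h\log^2N)E_\lambda|F|+O(N^{-5}),\tag{23}$$
uniformly in the position of the respondent. Furthermore, $\omega/\gamma\le N^{o(1)}$ by Lemma 6 and Theorem 1. Since $N\gamma\le d$ and $d\ge\sqrt N$,
$$N\,\Xi(\eta d)\to0\quad\text{for every }\eta>0.\tag{24}$$

(a) Let $J\subset[-1,1]$ be an interval. By (16), (23), and (24), the mean number of respondents with $U_i\in J$ and $\pm W_i>yd$ tends to $\vartheta fp|J|/y$. In particular, $\max|W_i|=O_p(d)$.

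Consider pairs of respondents within $3g$ of each other whose weights both exceed $\eta d$ in modulus. By Lemma 8, and by independence at distances beyond $2g$, their mean number is at most
$$CN\,\Xi(\eta d)+O(\lambda/N)+o(1)=o(1).\tag{25}$$

Cut $[x-h,x+h]$ into blocks of length $g$, the last possibly shorter. Fix a finite union of rectangles in $[-1,1]\times\{|y|>\eta\}$. Let $\xi_j$ indicate that block $j$ has a respondent with $(U_i,W_i/d)$ in that union. Then $E\xi_j=O(\lambda/N)$, and $\xi_j$ is independent of $\{\xi_{j'}:|j-j'|\ge3\}$. By [19, Theorem 1], the total variation distance from $\sum\xi_j$ to the Poisson law with the same mean is at most a constant times
$$\sum_{|j-j'|\le2}E\xi_j\,E\xi_{j'}+\sum_{1\le|j-j'|\le2}E\xi_j\xi_{j'}.$$
The first sum is $O(\lambda/N)$, and the second tends to zero by (25). Also by (25), $\sum\xi_j$ differs from the number of points in the union by $o(1)$ in mean. Convergence of means and void probabilities proves (a), by Kallenberg's criterion [20, Proposition 3.22].

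(b) Let $\varrho_n$ denote any sequence that is $O(1)$, and is $o(1)$ when $\lambda_\infty\in\{0,\infty\}$. Thus $\omega=\varrho_n$. Put
$$t_n=\begin{cases}\min(\lambda^{-1/4},\log N),&\lambda_\infty=0,\\1,&0<\lambda_\infty<\infty,\\\lambda^8,&\lambda_\infty=\infty.\end{cases}$$
Then $t_n=o(d)$, $(1+\lambda)^7/t_n=\varrho_n$, and
$$E_\lambda[(W-w)^2;\ |W|\le t_n]=\varrho_n.\tag{26}$$
For $\lambda_\infty=0$, (26) follows from $P_\lambda(W\ne1)\le2\lambda$. For $\lambda_\infty=\infty$, it follows from (22).

Integrating the tail bound (16) from $t_n$ to $\eta d$ gives, for $\eta\le1$,
$$E_\lambda[(W-w)^2;\ |W|\le\eta d]\le C\gamma\eta d+C\omega d^{35/36}+\varrho_n.$$
Multiply by $N/d^2$. The result is at most $C\eta+o(1)$, by (24) and because $N\varrho_n/d^2\to0$ in all three cases. Now use (23) and Markov's inequality.

(c) Fix $A\ge1$ and put $W^\circ=(W-w)1(|W|\le Ad)$. By (a) and the law of large numbers for the number of respondents, it suffices to prove, for each $A$, that
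$$\sup_uE\Big|N^{-1}\sum\nolimits'W_i^\circ1(U_i\le u)\Big|=\varrho_n.$$

The leading terms of the two tails in (16) cancel, so $|P_\lambda(W>t)-P_\lambda(W<-t)|\le C\,\Xi(t)$. Integration by parts gives
$$|E_\lambda[W;\ t_n<|W|\le Ad]|\le C\omega+C(1+\lambda)^7t_n^{-2}=\varrho_n.$$
Together with (17) and (26), this yields $E_\lambda W^\circ=\varrho_n$. By (17), $E_\lambda|W^\circ|=O(\log^7N)$. So (23) shows that the mean of the normalized sum is $\varrho_n$, uniformly in $u$.

For the variance, use the blocks of part (a). A block containing $X_i$ has at most $1+\nu_i$ points, where $\nu_i$ counts the other points within $g$ of $X_i$. The Cauchy–Schwarz inequality within blocks, followed by (17) and (23), bounds the variance by
$$5N^{-2}E\sum\nolimits'(1+\nu_i)(W_i^\circ)^2\le CN^{-1}\{A\omega d+(1+\lambda)^7\}=\varrho_n,$$
since $d=O(N)$. □

Put $z(u)=(1,u)^T$, $z_i=z(U_i)$, $R(u)=m(x+hu)-m(x)-m'(x)hu$, and $\Lambda(t)=E\psi(\varepsilon+t)$. Equation (3) reads $\Psi(\theta)=0$, where
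$$\Psi(\theta)=N^{-1}\sum\nolimits'W_iK(U_i)z_i\,\psi(\varepsilon_i+R(U_i)-\theta^Tz_i).$$
Define also
$$H(\theta)=N^{-1}\sum\nolimits'W_iK(U_i)z_iz_i^T\psi'(\varepsilon_i+R(U_i)-\theta^Tz_i),\qquad H_0(\theta)=wfp\int Kzz^T\Lambda'(-\theta^Tz)\,du.$$
By condition (6),
$$\Psi(\theta')-\Psi(\theta)=-\int_0^1H(\theta+t(\theta'-\theta))\,dt\ (\theta'-\theta).\tag{27}$$

**Lemma 10.** *We have*
$$\sup_{|\theta|\le1}\|H(\theta)-H_0(\theta)\|=O_p(\Delta_n+d/N)+o(1).\tag{28}$$
*Moreover, $\Psi(0)=O_p(d/N)$, and its first coordinate satisfies*
$$\frac Nd\Big\{\frac{\Psi_1(0)}{wfp\mu}-C_n\Big\}\xrightarrow{\mathscr L}(1-\vartheta)\sigma\mathcal N+\vartheta\sigma_*\mathcal C.\tag{29}$$

*Proof.* Lemma 9 gives $\sum'W_i^2=O_p(d^2)$. For every Lipschitz function $F$ on $[-1,1]$ with $F(1)=0$, summation by parts gives
$$\Big|N^{-1}\sum\nolimits'W_iF(U_i)-wfp\int_{-1}^1F\Big|\le\operatorname{Lip}(F)\,\Delta_n.\tag{30}$$

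Condition on all the $(X_i,\delta_i)$. The function $\psi'$ is a difference of two bounded monotone functions. Composing either with $e+R(u)-\theta^Tz(u)$ gives a VC-subgraph class of functions of $(u,e)$, with index bounded independently of $n$. For such a bounded class, the expected supremum of a centred sum of independent terms with fixed coefficients $a_i$ is at most $C(\sum a_i^2)^{1/2}$ [21, Section 7]. So $H(\theta)$ differs from its conditional mean by $O_p(d/N)$, uniformly in $\theta$. Applying (30) to $F(u)=K(u)u^j\Lambda'(R(u)-\theta^Tz(u))$, $j=0,1,2$, proves (28).

The variables $\psi(\varepsilon_i+R(U_i))-\psi(\varepsilon_i)-\Lambda(R(U_i))$ are conditionally centred and bounded by $Ch^2$. They contribute $O_p(h^2d/N)$ to $\Psi(0)$. The functions $K(u)u^j\Lambda(R(u))$ have Lipschitz constants $O(h^2)$, and $\int K\Lambda(R)=\mu C_n+o(h^2)$.

By condition (2), $h^2=O(N^{-1/2})=O(d/N)$. Furthermore, $h^2\Delta_n=o_p(d/N)$, because either $\Delta_n=o_p(1)$ or $d/N$ is bounded away from zero. Thus (30) and the bound on $\sum'W_i^2$ give $\Psi(0)=O_p(d/N)$ and
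$$\frac Nd\{\Psi_1(0)-wfp\mu C_n\}=\frac1d\sum\nolimits'W_iK(U_i)\psi(\varepsilon_i)+o_p(1).$$

Write the normalized sum on the right as $\Sigma_1+\Sigma_2+\Sigma_3$. Here $\Sigma_1$ contains the terms with $|W_i|>\eta d$. In the remaining terms, $W_i$ is split into $w$ and $W_i-w$, which give $\Sigma_2$ and $\Sigma_3$.

By Lemma 9(b) and the conditional Chebyshev inequality, $\Sigma_3$ is negligible as $n\to\infty$ and then $\eta\to0$. The sum $\Sigma_2$ omits only $O_p(1)$ respondents and is conditionally independent of $\Sigma_1$. By Lindeberg's theorem, its conditional law converges in probability to the centred normal law with variance
$$(1-\vartheta)^2w^2fp\,E\psi^2(\varepsilon)\int K^2.$$
By Lemma 9(a), the characteristic function of $\Sigma_1$ converges to
$$\exp\Big\{-\vartheta fp\int_{-1}^1\int_{|y|>\eta}E\big[1-\cos(\xi K(u)y\psi(\varepsilon))\big]\frac{dy}{y^2}\,du\Big\}.$$
Since $\int_{\mathbb R}(1-\cos ay)y^{-2}dy=\pi|a|$, this tends to $\exp\{-\vartheta\pi fp\,E|\psi(\varepsilon)|\,|\xi|\}$ as $\eta\to0$. Dividing by $wfp\mu$ gives (29). □

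**Proof of Theorem 3.** By Theorem 1, $d/N\to0$. By Lemma 9, applied along subsequences, $\Delta_n=o_p(1)$. The matrix $H_0(0)=wfp\mu\operatorname{diag}(1,s_2)$ is invertible. Choose $r_0\le1$ so that $\|\mathrm{Id}-H_0(0)^{-1}H_0(\theta)\|\le1/4$ for $|\theta|\le r_0$. This choice does not depend on $w$.

By (27) and Lemma 10, with probability tending to one the map $\theta\mapsto\theta+H_0(0)^{-1}\Psi(\theta)$ sends the ball $|\theta|\le r_0$ into itself and is a contraction with constant $1/2$. Its fixed point $\widehat\theta$ is the only solution within $r_0$, and $\widehat\theta=O_p(d/N)$. Using (27) and (28) again,
$$\widehat\theta=H_0(0)^{-1}\Psi(0)+o_p(d/N).$$
Therefore $(N/d)(\widehat m_M^*(x)-m(x)-C_n)$ has the limit in (29). In case (i), $\vartheta=\kappa/(1+\kappa)$ and $d/\sqrt N\to1+\kappa$, which gives (8). In case (ii), $\vartheta=1$, $d/N\sim\gamma(\lambda)$, and $C_n=o(\gamma(\lambda))$, which gives (9). □

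**Proof of Theorem 2.** If $\lambda_n$ has no limit point in $(0,\infty)$, every subsequence has a further subsequence covered by Theorem 3. So the estimator is consistent.

Suppose that $\lambda_n\to\lambda_\infty\in(0,\infty)$. Then $d/N\to\gamma(\lambda_\infty)>0$ and $\vartheta=1$. By Lemma 10, $\Psi_1(0)$ has a nondegenerate Cauchy limit, and $\sup_{|\theta|\le1}\|H(\theta)\|=O_p(1)$. By (27), a solution within $r\le1$ forces
$$|\Psi_1(0)|\le r\sup_{|\theta|\le1}\|H(\theta)\|.$$
The Cauchy law has no atom at zero, so (7) follows. Applied along a subsequence, (7) excludes consistency whenever $\lambda_n$ has a limit point in $(0,\infty)$. □

**Proof of Corollary 4.** If $N\gamma(\lambda_n)^2\to0$, then $\lambda_n$ has no limit point in $(0,\infty)$, because $\gamma$ is positive and continuous. Theorem 3 with $\kappa=0$, applied along subsequences, shows that $g_n$ is valid.

Otherwise some subsequence falls under (7), under (8) with $\kappa>0$, or under (9). Each of these excludes validity. Statements (i) and (ii) now follow from (6). □

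*Remark 11.* Replace $\widehat p$ by the local constant fit with the same kernel, or by $\max(\widehat p,p_0)$ with $0<p_0<p$. The weights then lie in $[1,1+\nu_i]$ or in $(0,1/p_0]$, respectively. They equal one at isolated respondents, and they satisfy (22) when $\lambda_n\to\infty$. Hence $\sum'(W_i-w)^2=o_p(N)$ whenever $\lambda_n\to0$ or $\lambda_n\to\infty$, at any rate. The conclusions of Lemma 9 then hold with $d=\sqrt N$ and $\vartheta=0$, and the proofs of Lemma 10 and Theorem 3 give the limit $\sigma\mathcal N$. Both thresholds are therefore due to the zeros of the unmodified local linear fit.
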